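\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}

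\begin{document}
\title{Learning Near-Optimal Dictionaries and Quantizers\\ One Level at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilevel dictionaries and multistage vector quantizers are trained greedily: each level clusters the residuals of the earlier levels and is never revised. This makes training and coding cheap, at an unknown cost in accuracy relative to joint optimization with exhaustive search. In this paper, we prove that for Gaussian mixtures this cost vanishes as the levels widen. For a mixture of $J$ Gaussians, $L$ levels of optimal K-hyperline or K-means clustering capture a fraction $1-O((\ln J+\ln\ln K)/\ln K)$ of the energy captured by the best dictionary with $KL$ atoms and sparsity $L$, or by the best unstructured quantizer with $K^L$ codewords. The bound is uniform in the dimension, the depth and the parameters of the mixture. For arbitrary data, we prove that the error of a multilevel dictionary is at most the Gaussian distortion-rate function at a rate of $\ln K-\frac12\ln\ln K-O(1)$ per level. With a simple rule for choosing the number of atoms, it also competes with every classification of the data into a few classes that are coded separately. Finite-sample guarantees are provided as well.
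\end{abstract}

\section{Introduction}
\subsection{Optimal Dictionaries for Sparse Representations}
\IEEEPARstart{A}{dictionary} suits a class of signals when a few of its atoms account for most of the energy of a typical signal. For a random data vector $\by\in\mathbb{R}^M$, the least error attainable with $KL$ atoms and sparsity $L$ is
\begin{equation}
\inf_{\mathbf{\Psi}\in\mathbb{R}^{M\times KL}}\ \E\min_{\|\mathbf{a}\|_0\le L}\|\by-\mathbf{\Psi}\mathbf{a}\|^2,
\label{eq:joint}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $\|\mathbf{a}\|_0$ is the number of nonzero coefficients. This is the objective behind K-SVD \cite{ksvd} and related methods. The outer problem is nonconvex, and the inner one is NP-hard for general dictionaries \cite{natarajan}. Vector quantization faces a similar obstacle, since an unstructured codebook of $K^L$ points cannot be stored or searched unless $L$ is very small \cite{grayneuhoff}.

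\subsection{Multilevel Learning}
Thiagarajan, Ramamurthy and Spanias \cite{mld} avoid (\ref{eq:joint}) by learning a multilevel dictionary (MLD). They fit $K$ lines to the data by K-hyperline clustering \cite{khyp}, subtract from each vector its projection on the nearest line, and repeat on the residuals. Coding with $L$ levels costs $O(MKL)$ operations. The same procedure with K-means clustering gives the multistage, or residual, vector quantizer (MVQ) \cite{juang}, a structure now common in similarity search and audio coding \cite{rvq,soundstream}.

The analysis in \cite{mld} concerns stability and generalization, that is, whether training on samples reproduces what the procedure would do with the true distribution. It leaves open whether the resulting dictionary is a good one. We study this question by comparing the error of MLD with (\ref{eq:joint}), for the same number of atoms and the same sparsity.

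The difficulty is that a level is chosen without regard for the later ones. Even for Gaussian data, the first residual is not Gaussian, and its law depends on a clustering that cannot be computed explicitly. For a mixture, atoms shared by several components can push the residual of one component into directions where it had no energy. Hence we need arguments that do not track the law of the residual.

\subsection{Optimality in Multistage Coding}
Gaussian sources are successively refinable \cite{equitz}, so suitably designed multistage codes lose nothing asymptotically. Stagewise coding with random atoms is asymptotically optimal for isotropic data, both for sparse representation with exponentially large dictionaries \cite{jeongkim} and for sparse regression codes of polynomial size \cite{sparc}; see \cite{reeves} for recent finite-length bounds. These analyses use the known, rotation-invariant law of the atoms, and do not apply to atoms learned from anisotropic or multimodal data. The penalty of MVQ has been estimated under high-rate assumptions \cite{erdmann}, and the introduction of \cite{sparc} lists MVQ among the practical methods that had not been shown to reach the rate-distortion limit with feasible coding. Reverse water-filling is used in \cite{rrq} to regularize the levels of a residual quantizer, with empirical support.

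Gaussian mixtures are a standard model for image patches \cite{epll,ple}. Their rate-distortion function is approached by coders that transmit a component label and then use a code designed for that component \cite{prism,wang}. MLD and MVQ use neither labels nor a fitted model. For arbitrary data, the greedy method of Bhaskara and Tai \cite{bhaskara} competes in polynomial time with any dictionary whose coefficients are bounded, but it increases the number of atoms and the sparsity by polynomial factors. We know of no earlier result showing that a dictionary or quantizer learned level by level approaches the joint optimum of the same size, even for one Gaussian with a general covariance.

\subsection{Contributions}
Our main result (Theorem \ref{thm:main}) concerns any mixture of $J$ Gaussians. Let $\Err_L$ be the error of MLD or MVQ after $L$ levels of size $K$. Let $\OPT$ be the benchmark defined in Section \ref{sec:algs}, which is no larger than (\ref{eq:joint}) or the error of any quantizer with $K^L$ codewords. We prove that
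\begin{equation}
0\le \Err_L-\OPT\le\varepsilon\,(\sigma^2-\OPT)
\label{eq:main}
\end{equation}
for every $L$, where $\sigma^2\le\E\|\by\|^2$ is the mean energy of the data about their component means, provided that
\begin{equation}
\varepsilon=\frac{\ln J+6\ln(1+\ln K)+20}{\ln K}<1 .
\label{eq:eps}
\end{equation}
No separation, conditioning or uniqueness of minimizers is assumed. The proof derives the upper bound from a lower bound: $l$ levels, however they are chosen, cannot remove too much energy from the leading eigenspace of a Gaussian, and the energy that must remain there is what level $l+1$ needs in order to make optimal progress.

For arbitrary data, we show that the error of MLD lies below the reverse water-filling curve of the second moment matrix at every depth (Section \ref{sec:conv}), with a rate per level that is optimal to first order (Section \ref{sec:limits}). A rule for choosing the number of atoms extends the guarantee, up to a factor close to one in captured energy, to every classification of the data into a few classes (Section \ref{sec:order}). We also give a polynomial-time variant (Section \ref{sec:poly}) and finite-sample bounds (Section \ref{sec:gen}).

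\section{Background}
\label{sec:background}
This section defines the two learning procedures and collects the facts about reverse water-filling that we need. All data vectors have finite second moments, rates are in nats, and $\ln^+x=\max(\ln x,0)$.

\subsection{K-hyperline Clustering and Greedy Learning}
\label{sec:algs}
Let $d(\bx,\bpsi)$ be the squared distance from $\bx$ to the line spanned by $\bpsi$. Given unit atoms $\bpsi_1,\ldots,\bpsi_K$, a random vector $\br$ is assigned to the first index $j$ that maximizes $|\bpsi_j^\top\br|$, and its residual is $\br-\bpsi_j\bpsi_j^\top\br$. The \emph{gain} of the atoms is the resulting drop in energy, $\E\max_j(\bpsi_j^\top\br)^2$. We write $\Gamma(\br,K)$ for the largest gain of $K$ atoms. The \emph{cell matrices} are
\[
\bS_j=\E[\br\br^\top\,\mathbb{I}(\br\text{ is assigned to }j)].
\]
One iteration of K-hyperline clustering replaces each $\bpsi_j$ by a leading eigenvector of $\bS_j$ and reassigns the data. Therefore
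\begin{equation}
\text{old gain}\le\sum_j\lambda_{\max}(\bS_j)\le\text{new gain}\le\Gamma(\br,K).
\label{eq:lloyd}
\end{equation}

A multilevel dictionary is a sequence of such sets of atoms. We put $\br_0=\by$, let $\br_l$ be the residual of $\br_{l-1}$ in level $l$, and write $\Err_l=\E\|\br_l\|^2$. In an MVQ, each level is a set of at most $K$ points, and $\br_l$ is $\br_{l-1}$ minus its nearest point in level $l$. In both cases learning is \emph{greedy} if each level minimizes $\Err_l$ given the earlier levels. As in the analysis of \cite{mld}, a global minimizer is meant, and any one may be taken. We work with the data distribution itself until Section \ref{sec:gen}.

Our benchmark is
\begin{equation}
\OPT=\OPT(K,L)=\inf_{\mathcal{U}}\ \E\dist^2(\by,\mathcal{U}),
\label{eq:opt}
\end{equation}
where $\mathcal{U}$ ranges over unions of at most $(eK)^L$ affine subspaces of dimension at most $L$. Since $\binom{KL}{L}\le(eK)^L$, this is at most (\ref{eq:joint}). It is also at most the error of any $K^L$-point quantizer. In particular, $\OPT\le\Err_L$ for both procedures.

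\subsection{Reverse Water-Filling}
\label{sec:wf}
Let $\bSig\ne0$ be positive semidefinite with eigenvalues $\lambda_1\ge\cdots\ge\lambda_M$, and set $\lambda_i=0$ for $i>M$. For $R\ge0$, the water level $\theta(R)\in(0,\lambda_1]$ is defined by $\frac12\sum_i\ln^+(\lambda_i/\theta(R))=R$. Put
\[
D_{\bSig}(R)=\sum_i\min(\lambda_i,\theta(R)),\quad G_{\bSig}(R)=\tr\bSig-D_{\bSig}(R).
\]
Both are zero if $\bSig=0$. The function $D_{\bSig}$ is the distortion-rate function of $\mathcal{N}(\mathbf{0},\bSig)$, and $D_{\bSig}(R)$ is the minimum of $\sum_i\lambda_ie^{-2R_i}$ over $R_i\ge0$ with $\sum_iR_i\le R$ \cite{cover}. The function $G_{\bSig}$ increases from $0$ to $\tr\bSig$ with derivative $2\theta(R)$, so it is concave. Giving rate $\rho$ to each of the first $L$ eigenvalues shows that
\begin{equation}
G_{\bSig}(L\rho)\ge(1-e^{-2\rho})\sum_{i\le L}\lambda_i.
\label{eq:top}
\end{equation}

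We describe the step from rate $R$ to rate $R+\rho$, where $\rho>0$, by a matrix. Let $\theta=\theta(R)$, $\theta'=\theta(R+\rho)$, $\nu=\theta-\theta'$, and
\[
\Delta=G_{\bSig}(R+\rho)-G_{\bSig}(R).
\]
The \emph{step matrix} $\bW$ has the eigenvectors of $\bSig$ and the eigenvalues $\min(\lambda_i,\theta')/\min(\lambda_i,\theta)$, read as $1$ if $\lambda_i=0$. With $\bB=\bI-\bW$, we have
\begin{equation}
\det\bW=e^{-2\rho},\qquad 0\preceq\bB\preceq(\nu/\theta)\bI.
\label{eq:step1}
\end{equation}
The eigenvalues of $\bB\bSig$ are $\lambda_i'=\nu\lambda_i/\theta$ if $\lambda_i\ge\theta$, and $\lambda_i'=(\lambda_i-\theta')_+\le\nu$ otherwise. Hence
\begin{gather}
\max(1,\lambda_i'/\nu)=\max(1,\lambda_i/\theta),\label{eq:step2}\\
\Delta=\sum_i\min(\lambda_i',\nu)\ge\nu,\label{eq:step3}\\
\tr(\bB\bSig)=\Delta+(\nu/\theta)\,G_{\bSig}(R).\label{eq:step4}
\end{gather}

Finally, let $g,g_1,g_2,\ldots$ be independent standard normal variables and let $q(\rho)=\Prb(g^2\ge2\rho)$. We use Craig's formula \cite{craig} and the usual tail bounds \cite[7.1.13]{as}:
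\begin{gather}
q(\rho)=\frac2\pi\int_0^{\pi/2}e^{-\rho/\sin^2\phi}\,d\phi,\label{eq:craig}\\
\frac{e^{-\rho}}{\sqrt{\pi(1+\rho)}}\le q(\rho)\le e^{-\rho}.\label{eq:mills}
\end{gather}

\section{Multilevel Learning with Arbitrary Data}
\label{sec:arbitrary}
In this section, the data distribution is arbitrary. We show that each level of an MLD is worth at least
\begin{equation}
\rho_K=-\tfrac12\ln\E\exp\Big(-\max_{j\le K}g_j^2\Big)
\label{eq:rhoK}
\end{equation}
nats of reverse water-filling. This number is positive and satisfies
\begin{equation}
\rho_K\ge\ln K-\tfrac12\ln\big(2\pi(1+\ln K)\big).
\label{eq:rhobound}
\end{equation}
To see this for $K\ge2$, let $\xi=\max_jg_j^2/2$. Then $q(\xi)$ is the minimum of $K$ independent uniform variables, so $\E q(\xi)^2\le2/K^2$. By (\ref{eq:mills}), $e^{-2\xi}\le\pi\varphi(q(\xi)^2)$, where $\varphi(x)=x(1-\frac12\ln x)$ is concave and increasing on $(0,1]$. Jensen's inequality gives (\ref{eq:rhobound}).

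\subsection{Approximation by Random Hyperlines}
Gaussian codebooks are known to perform on any ergodic source as they do on a Gaussian source of the same variance \cite{lapidoth}. Pointwise estimates for weighted errors, with a rescaled codebook in high dimension, appear in \cite{hop}. The following lemma is a statement of this kind for lines, with no error term and no dependence on the dimension.

\begin{lemma}
\label{lem:lines}
Let $0\prec\bW\preceq\bI$ with $\det\bW=e^{-2\rho}$ and $\rho>0$. Let $\bpsi,\bpsi_1,\ldots,\bpsi_K$ be independent with law $\mathcal{N}(\mathbf{0},\bW^{-1}-\bI)$. For every $\bx\in\mathbb{R}^M$,
\begin{equation}
\Prb\big(d(\bx,\bpsi)\le\bx^\top\bW\bx\big)\ge q(\rho).
\label{eq:linesa}
\end{equation}
If $\rho=\rho_K$, then also
\begin{equation}
\E\min_{j\le K}d(\bx,\bpsi_j)\le\bx^\top\bW\bx.
\label{eq:linesb}
\end{equation}
\end{lemma}

\begin{proof}
Let $\bB=\bI-\bW$. The event in (\ref{eq:linesa}) is $(\bx^\top\bpsi)^2\ge\|\bpsi\|^2\,\bx^\top\bB\bx$, so we may assume $\bx^\top\bB\bx>0$. Write $\bpsi=\bB^{1/2}\bW^{-1/2}\bz$ with $\bz$ standard normal, and let $\bu$ be the unit vector along $\bB^{1/2}\bx$. The event becomes
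\[
\bz^\top\bW^{-1/2}(\bI-\bu\bu^\top)\bW^{-1/2}\bz\le\|\bz\|^2 .
\]
The matrix on the left has one zero eigenvalue. Its other eigenvalues $m_1,\ldots,m_{M-1}$ are those of the compression of $\bW^{-1}$ to $\bu^\perp$. By Cauchy interlacing, $m_i\ge1$ and $\prod_im_i\le e^{2\rho}$. The probability is therefore $\Prb(g^2\ge\sum_i(m_i-1)g_i^2)$, which by (\ref{eq:craig}) equals
\[
\frac2\pi\int_0^{\pi/2}\prod_i\Big(1+\frac{m_i-1}{\sin^2\phi}\Big)^{-1/2}d\phi .
\]
Bernoulli's inequality gives $1+(m_i-1)/\sin^2\phi\le m_i^{1/\sin^2\phi}$. So the integrand is at least $e^{-\rho/\sin^2\phi}$, and (\ref{eq:linesa}) follows.

For (\ref{eq:linesb}), let $\bA=\bW^{-1}-\bI$ have eigenvalues $a_i$, and put $\bW_t=(\bI+t\bA)^{-1}$ for $t\ge0$. As $t$ grows, $v=\det\bW_t$ decreases from $1$ to $0$. Thus $F(v)=\bx^\top\bW_t\bx$ is a continuous nondecreasing function on $(0,1]$. The line spanned by an $\mathcal{N}(\mathbf{0},t\bA)$ vector has the same law for all $t>0$. Applying (\ref{eq:linesa}) to $\bW_t$, we obtain
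\[
\Prb\big(d(\bx,\bpsi)\le F(v)\big)\ge\Prb\big(e^{-g^2}\le v\big)
\]
for all $v$. Hence $d(\bx,\bpsi)$ is stochastically dominated by $F(e^{-g^2})$, and by independence
\[
\E\min_jd(\bx,\bpsi_j)\le\E F\big(e^{-\max_jg_j^2}\big).
\]
If $F$ is concave, the right side is at most $F(e^{-2\rho_K})=\bx^\top\bW\bx$, as required.

The function $F$ is a nonnegative combination of the functions $f_i=1/(1+ta_i)$, which are constant when $a_i=0$. For $a_i>0$, put $c_j=a_j/(1+ta_j)$. Then $df_i/dv=a_i/h(t)$, where $h(t)=(1+ta_i)^2\,v\sum_jc_j$, and
\[
\frac{d\ln h}{dt}=2c_i-\sum_jc_j-\frac{\sum_jc_j^2}{\sum_jc_j}\le2c_i-2\Big(\sum_jc_j^2\Big)^{1/2}\le0 .
\]
So $df_i/dv$ is nondecreasing in $t$, hence nonincreasing in $v$, and $F$ is concave.
\end{proof}

\subsection{Convergence}
\label{sec:conv}
A level may spoil later ones by moving energy out of the directions in which it is easy to capture. The next lemma limits the amount that can be moved.

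\begin{lemma}
\label{lem:move}
Let $\br'$ be the residual of $\br$ for any set of unit atoms, with cell matrices $\bS_j$. There is a matrix $\bC\succeq0$ with
\[
\E[\br'\br'^\top]\succeq\E[\br\br^\top]-\bC,\qquad\tr\bC\le\sum_j\lambda_{\max}(\bS_j).
\]
\end{lemma}

\begin{proof}
A cell with atom $\bpsi$ and matrix $\bS$ contributes $(\bI-\bpsi\bpsi^\top)\bS(\bI-\bpsi\bpsi^\top)$ to $\E[\br'\br'^\top]$. Put $\bs=\bS\bpsi$ and $c=\bpsi^\top\bS\bpsi$. If $c=0$, the contribution is $\bS$. Otherwise it equals
\[
\bS-\frac{\bs\bs^\top}{c}+\frac{(\bs-c\bpsi)(\bs-c\bpsi)^\top}{c}\succeq\bS-\frac{\bs\bs^\top}{c},
\]
and $\|\bs\|^2/c\le\lambda_{\max}(\bS)$. Sum over the cells.
\end{proof}

\begin{lemma}
\label{lem:rec}
Let $\bSig=\E[\by\by^\top]$, and consider any multilevel dictionary with $K_l\ge K$ atoms in level $l$. Then
\begin{equation}
\sum_{l=1}^L\Gamma(\br_{l-1},K_l)\ge G_{\bSig}(L\rho_K).
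\label{eq:rec}
\end{equation}
\end{lemma}

\begin{proof}
Put $\gamma_l=\Gamma(\br_{l-1},K_l)$ and $x_l=\gamma_1+\cdots+\gamma_l$. We prove $x_l\ge G_{\bSig}(l\rho_K)$ by induction, starting from $x_0=0$. If $x_l\ge\tr\bSig$, the claim holds for all later levels. Otherwise $x_l=G_{\bSig}(R)$ for some $R\ge l\rho_K$. Let $\bW$ be the step matrix from $R$ to $R+\rho_K$. Averaging (\ref{eq:linesb}) over $\bx=\br_l$ shows that $K$ random lines have mean gain at least $\E[\br_l^\top\bB\br_l]$. Thus
\begin{equation}
\gamma_{l+1}\ge\E[\br_l^\top\bB\br_l].
\label{eq:init}
\end{equation}
By Lemma \ref{lem:move} and (\ref{eq:lloyd}), $\E[\br_l\br_l^\top]\succeq\bSig-\bC$ for some $\bC\succeq0$ with $\tr\bC\le x_l$. Now (\ref{eq:step1}) and (\ref{eq:step4}) give
\[
\gamma_{l+1}\ge\tr(\bB\bSig)-(\nu/\theta)x_l=G_{\bSig}(R+\rho_K)-G_{\bSig}(R).
\]
Hence $x_{l+1}\ge G_{\bSig}(R+\rho_K)\ge G_{\bSig}((l+1)\rho_K)$.
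\end{proof}

\begin{theorem}
\label{thm:wf}
For every distribution with second moment matrix $\bSig$ and all $K,L\ge1$, greedy MLD learning satisfies
\begin{equation}
\Err_L\le D_{\bSig}(L\rho_K).
\label{eq:wf}
\end{equation}
\end{theorem}

\begin{proof}
For greedy learning, the left side of (\ref{eq:rec}) is $\tr\bSig-\Err_L$.
\end{proof}

For example, (\ref{eq:rhobound}) gives $\rho_{256}>3.68$, while $\ln256<5.55$. The bound always implies $\Err_L\le e^{-2L\rho_K/M}\tr\bSig$. If $\lambda_i=O(i^{-b})$ with $b>1$, it implies $\Err_L=O((L\rho_K)^{1-b})$, independently of $M$.

\subsection{Choosing the Number of Atoms in Each Level}
\label{sec:order}
Data often consist of classes that are much easier to compress separately than together. A penalized choice of the level sizes, in the spirit of the description length rule of \cite{mld}, lets MLD exploit every such classification at once. Fix $K$ and $\beta>0$. Let $K_l$ be the smallest maximizer of
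\begin{equation}
n^{-\beta}\,\Gamma(\br_{l-1},n)\quad\text{over integers }n\ge K,
\label{eq:rule}
\end{equation}
and learn level $l$ greedily with $K_l$ atoms.

\begin{theorem}
\label{thm:order}
Under this rule, $K\le K_l\le KM^{1/\beta}$. Moreover, let $U$ be any label with $J$ values that is jointly distributed with $\by$, and put $p_u=\Prb(U=u)$ and $\bSig_u=\E[\by\by^\top\mid U=u]$. Then, for every $L$,
\begin{equation}
\E\|\by\|^2-\Err_L\ge J^{-\beta}\sum_{u=1}^Jp_u\,G_{\bSig_u}(L\rho_K).
\label{eq:order}
\end{equation}
\end{theorem}

\begin{proof}
Since $\Err_{l-1}/M\le\Gamma(\br_{l-1},n)\le\Err_{l-1}$, the smallest maximizer exists and is at most $KM^{1/\beta}$. Let $\Gamma_u$ denote the largest gain under the conditional law given $U=u$. Pooling the best atoms of the $J$ classes and using (\ref{eq:rule}),
\[
\sum_up_u\Gamma_u(\br_{l-1},K_l)\le\Gamma(\br_{l-1},JK_l)\le J^\beta(\Err_{l-1}-\Err_l).
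\]
Sum over $l$ and apply Lemma \ref{lem:rec} to each conditional law. This is allowed because that lemma does not require the dictionary to be greedy for the law to which it is applied.
\end{proof}

The rule does not depend on $U$ or $J$. If $K\ge M^{1/\beta^2}$, no level has more than $K^{1+\beta}$ atoms.

\subsection{Learning in Polynomial Time}
\label{sec:poly}
Global minimizers are not essential for Theorem \ref{thm:wf}. The proof of Lemma \ref{lem:rec} used only two properties of the numbers $\gamma_l$: inequality (\ref{eq:init}), and $\gamma_l\ge\sum_j\lambda_{\max}(\bS_j)$ for the cells of level $l$. Fix $\delta\in(0,1)$ and take expectations over a finite training set. The procedure in Table \ref{tab:poly} ensures both properties with $\gamma_l=(1+\delta)(\Err_{l-1}-\Err_l)$. Its training error therefore satisfies
\[
\tr\bSig-\Err_L\ge G_{\bSig}(L\rho_K)/(1+\delta).
\]

In step 3, the gain of a random draw is at most $\Err_l$ and has mean at least $m>\Err_l/M$. So each draw succeeds with probability at least $\delta/(2M)$. Step 4 starts with a gain of at least $\Err_l/(2M)$, and by (\ref{eq:lloyd}) each iteration multiplies the gain by more than $1+\delta$. A level thus takes $O(M/\delta)$ draws in expectation and $O(\ln(2M)/\delta)$ clustering iterations.

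\begin{table}[t]
\caption{Learning level $l+1$ in polynomial time.}
\label{tab:poly}
\centering
\begin{tabular}{|p{0.92\linewidth}|}
\hline
1. Put $x=(1+\delta)(\tr\bSig-\Err_l)$. If $x\ge\tr\bSig$, put $m=0$. Otherwise solve $G_{\bSig}(R)=x$, form the step matrix $\bW$ from $R$ to $R+\rho_K$, and put $m=\E[\br_l^\top(\bI-\bW)\br_l]$.\\[3pt]
2. If $m\le\Err_l/M$, start from any $K$ atoms that include a leading eigenvector of $\E[\br_l\br_l^\top]$.\\[3pt]
3. Otherwise, draw $K$ vectors from $\mathcal{N}(\mathbf{0},\bW^{-1}-\bI)$ and normalize them. Repeat until their gain is at least $m/(1+\delta)$.\\[3pt]
4. Run K-hyperline iterations on $\br_l$ while $\sum_j\lambda_{\max}(\bS_j)$ exceeds $1+\delta$ times the current gain.\\
\hline
\end{tabular}
\end{table}

\section{Optimality and Generalization}
\label{sec:opt}
We now turn to Gaussian mixtures, with a fixed number of atoms per level that does not depend on the dimension. The argument covers MLD and MVQ together and has three steps: (a) bounding how well a union of subspaces can approximate a Gaussian vector (Section \ref{sec:limits}), (b) deducing that after any earlier levels there is a next level with nearly optimal gain (Section \ref{sec:level}), and (c) summing these gains over components and levels (Section \ref{sec:overall}).

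\subsection{Limits of Sparse Approximation}
\label{sec:limits}
Lower bounds for the sparse approximation of isotropic data are given in \cite{jeongkim,mulayoff}. We need bounds that hold uniformly over all covariance matrices. We adapt the change of measure behind the tilted-information converse of source coding \cite{kostina} from points to subspaces.

Write a vector with law $\mathcal{N}(\bmu,\bSig)$ as $\by=\bmu+\bLam^{1/2}\bz$ in an eigenbasis of $\bSig$, where $\bLam=\mathrm{diag}(\lambda_i)$ and $\bz$ is standard normal. In this subsection and the next, $\mathcal{U}$ is a fixed union of at most $N$ affine subspaces of dimension at most $s$.

\begin{lemma}
\label{lem:exp}
For $t>0$ and $\alpha_1,\ldots,\alpha_M>0$, the variable
\[
Z=\frac12\sum_i(1-\alpha_i)z_i^2-\frac t2\dist^2(\by,\mathcal{U})
\]
satisfies
\begin{equation}
\E e^Z\le N\max_{|I|\le s}\Big[\prod_{i\in I}\alpha_i\prod_{i\notin I}(\alpha_i+t\lambda_i)\Big]^{-1/2},
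\label{eq:exp}
\end{equation}
where $I$ ranges over subsets of $\{1,\ldots,M\}$.
\end{lemma}

\begin{proof}
A maximum of exponentials is at most their sum, so it suffices to treat one subspace. The squared distance to it is $\|\bQ^\top\bLam^{1/2}\bz-\mathbf{c}\|^2$, where $\mathbf{c}$ is fixed and $\bQ$ has $M-s'$ orthonormal columns for some $s'\le s$. With $\bA=\mathrm{diag}(\alpha_i)$, the expectation is $(2\pi)^{-M/2}\int e^{-f(\bz)/2}d\bz$, where
\[
f(\bz)=\bz^\top\bA\bz+t\|\bQ^\top\bLam^{1/2}\bz-\mathbf{c}\|^2 .
\]
The minimum of $f$ is nonnegative. Completing the square, the expectation is at most the inverse square root of
\begin{multline*}
\det(\bA+t\bLam^{1/2}\bQ\bQ^\top\bLam^{1/2})\\
=\det\bA\cdot\det\big(\bQ^\top(\bI+t\bLam\bA^{-1})\bQ\big).
\end{multline*}
By interlacing, the last determinant is at least the product of the $M-s'$ smallest numbers $1+t\lambda_i/\alpha_i$.
\end{proof}

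\begin{lemma}
\label{lem:converse}
Let $0<\eta<1$ and $R\ge\ln N+\frac s2\ln\frac1\eta$. Then
\begin{equation}
\tr\bSig-\E\dist^2(\by,\mathcal{U})\le\frac{G_{\bSig}(R)}{1-\eta}.
\label{eq:converse}
\end{equation}
\end{lemma}

\begin{proof}
Assume $\bSig\ne0$ and let $\theta=\theta(R)$. In Lemma \ref{lem:exp} take $t=(1-\eta)/\theta$ and
\[
\alpha_i=\max(1,\lambda_i/\theta)-t\lambda_i\ge\eta\max(1,\lambda_i/\theta).
\]
The bracket in (\ref{eq:exp}) is at least $\eta^se^{2R}$. So $\E e^Z\le1$, and $\E Z\le0$ by Jensen's inequality. This says that
\[
t\,\E\dist^2(\by,\mathcal{U})\ge\sum_i(1-\alpha_i)=t\tr\bSig-G_{\bSig}(R)/\theta,
\]
which is (\ref{eq:converse}).
\end{proof}

Combining this lemma with Theorem \ref{thm:wf} shows that MLD is minimax optimal to first order among distributions with a given second moment.

\begin{corollary}
\label{cor:minimax}
Let $\OPT(K,L)$ refer to $\mathcal{N}(\mathbf{0},\bSig)$, let $0<\eta<1$, and suppose that $L'\rho_K\ge L\ln(eK/\sqrt\eta)$. For every distribution with second moment matrix $\bSig$, greedy MLD learning satisfies $\Err_{L'}\le\OPT(K,L)+\eta\tr\bSig$.
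\end{corollary}

With $\eta=K^{-\delta}$, the number of levels grows only by a factor $1+\delta/2+o(1)$ as $K\to\infty$, apart from rounding.

\subsection{Level-wise Gain}
\label{sec:level}
The next lemma is the central step. It applies to every approximation with values in $\mathcal{U}$, whether good or bad. Let
\[
H_s(R)=\frac12\sum_{i\le s}\ln^+\frac{\lambda_i}{\theta(R)}
\]
be the part of the rate $R$ spent on the $s$ largest eigenvalues. This term accounts for the information carried by $s$ real coefficients.

\begin{lemma}
\label{lem:retain}
Let $\by\sim\mathcal{N}(\bmu,\bSig)$ with $\bSig\ne0$, and let $\br=\by-\hat\by$, where $\hat\by$ is any random vector in $\mathcal{U}$. Suppose that $0<\eta<1$ and
\begin{equation}
R\ge\ln N+\Big(1+\frac s2\Big)\ln\frac1\eta+H_s(R).
\label{eq:budget}
\end{equation}
For $\rho>0$, let $\bB$ and $\Delta$ belong to the step from $R$ to $R+\rho$. Then
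\begin{equation}
\E\min\big(\br^\top\bB\br,\ \Delta/\eta\big)\ge(1-3\eta)\Delta.
\label{eq:retain}
\end{equation}
The same conclusion holds if $R=0$ and $\hat\by=\bmu$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:exp} to the set $\bB^{1/2}\mathcal{U}$ and the Gaussian vector $\bB^{1/2}\by$, whose covariance has eigenvalues $\lambda_i'$. Take $t=1/\nu$ and $\alpha_i=1-(1-\eta)\min(1,\lambda_i'/\nu)$. Then $\alpha_i\ge\eta$, and (\ref{eq:step2}) gives $\alpha_i+t\lambda_i'\ge\max(1,\lambda_i/\theta)$. The bracket in (\ref{eq:exp}) is thus at least $\eta^se^{2R-2H_s(R)}$, and (\ref{eq:budget}) yields $\E e^Z\le\eta$.

Put $X=(1-\eta)\sum_i\min(\lambda_i',\nu)z_i^2$. By the definition of $Z$,
\[
\br^\top\bB\br\ge\dist^2(\bB^{1/2}\by,\bB^{1/2}\mathcal{U})=X-2\nu Z .
\]
We have $\min(X,c)\ge X-X^2/(4c)$ for $c>0$, and $Z_+\le e^{Z-1}$. Therefore
\[
\min\big(\br^\top\bB\br,\Delta/\eta\big)\ge X-\frac{\eta X^2}{4\Delta}-2\nu e^{Z-1}.
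\]
By (\ref{eq:step3}), $\E X=(1-\eta)\Delta$ and $\nu\le\Delta$. Also $\E X^2\le3(\E X)^2$, because $X$ is a nonnegative combination of the $z_i^2$. Taking expectations gives the lower bound $(1-\eta-\frac34\eta-\frac2e\eta)\Delta$, which proves (\ref{eq:retain}).

If $R=0$ and $\hat\by=\bmu$, then $\br^\top\bB\br=\sum_i\lambda_i'z_i^2\ge X$, and the same estimate holds without the term in $Z$.
\end{proof}

The truncation in (\ref{eq:retain}) lets us replace each random line by a few points on it.

\begin{lemma}
\label{lem:points}
Let $\kappa\ge20$, $0<\rho\le\kappa$ and $\Delta>0$. Let $\bB=\bI-\bW$, with $\bW$ as in Lemma \ref{lem:lines}. If a random vector $\br$ satisfies (\ref{eq:retain}) with $\eta=1/\kappa$, there is a set $\mathcal{C}$ of at most $(1+\kappa)^3e^\rho$ points such that
\begin{equation}
\E\|\br\|^2-\E\dist^2(\br,\mathcal{C})\ge(1-5/\kappa)\Delta.
\label{eq:points}
\end{equation}
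\end{lemma}

\begin{proof}
Draw $n=\lceil\ln\kappa/q(\rho)\rceil$ vectors as in Lemma \ref{lem:lines} and normalize them. Put $h=\sqrt{\Delta/\kappa}$. Let $\mathcal{C}$ consist of the points $jh\bpsi$, where $\bpsi$ is one of these vectors and $j$ is an integer with $|j|\le\kappa$. By (\ref{eq:mills}) and $\ln\kappa\le\sqrt{1+\kappa}$, we have $n\le2(1+\kappa)e^\rho$. Hence $|\mathcal{C}|\le(2\kappa+1)n\le(1+\kappa)^3e^\rho$.

Fix $\bx$ and put $w=\min(\bx^\top\bB\bx,\kappa\Delta)$, so that $\sqrt w\le\kappa h$. By (\ref{eq:linesa}), with probability at least $1-1/\kappa$ some $\bpsi$ has $|\bpsi^\top\bx|\ge\sqrt w$. Let $c$ be the largest multiple of $h$ not exceeding $\sqrt w$. Subtracting one of the points $\pm c\bpsi\in\mathcal{C}$ then reduces $\|\bx\|^2$ by at least
\[
2c\sqrt w-c^2=w-(\sqrt w-c)^2\ge w-\Delta/\kappa .
\]
Since $\mathbf{0}\in\mathcal{C}$, the best reduction is never negative. Its mean over $\mathcal{C}$ and $\bx=\br$ is thus at least
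\[
(1-1/\kappa)(1-3/\kappa)\Delta-\Delta/\kappa\ge(1-5/\kappa)\Delta,
\]
and some realization of $\mathcal{C}$ does at least as well as the mean.
\end{proof}

\subsection{Optimality of the MLD and MVQ Algorithms}
\label{sec:overall}
Condition (\ref{eq:budget}) can fail at levels where $H_s(R)$ is large. Hardy's inequality will show that these levels account for little energy, whatever the spectrum.

\begin{theorem}
\label{thm:main}
Let $\by$ have law $\sum_{u=1}^Jp_u\,\mathcal{N}(\bmu_u,\bSig_u)$ on $\mathbb{R}^M$, with possibly singular covariances, and put $\sigma^2=\sum_up_u\tr\bSig_u$. Let $K\ge2$ be such that the number $\varepsilon$ in (\ref{eq:eps}) is less than $1$. For every $L\ge1$, both greedy MLD learning and greedy MVQ learning satisfy
\begin{equation}
\OPT\le\Err_L\le\OPT+\varepsilon\,(\sigma^2-\OPT)
\label{eq:main2}
\end{equation}
and
\begin{equation}
\Big|\Err_L-\sum_up_uD_{\bSig_u}(L\ln K)\Big|\le\varepsilon\sigma^2 .
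\label{eq:curve}
\end{equation}
\end{theorem}

\begin{proof}
Put $\kappa=\ln K$, $\eta=1/\kappa$, $\bar G=\sum_up_uG_{\bSig_u}$, and
\[
\rho=\kappa-\ln J-3\ln(1+\kappa),\qquad\bar\rho=\kappa+3\ln(1+\kappa).
\]
Since $\varepsilon<1$, we have $\kappa>20$, $\rho>0$ and $\bar\rho<3\kappa/2$. Note that $(1+\kappa)^3e^\rho=K/J$.

\emph{One component.} Condition on a component with nonzero covariance and drop the index $u$. Call $l\ge0$ \emph{regular} if $H_l(l\bar\rho)\le l\ln(1+\kappa)$. In particular, $0$ is regular. Put
\[
\delta_l=G_{\bSig}((l+1)\bar\rho)-G_{\bSig}(l\bar\rho).
\]
For either procedure, $\by-\br_l$ lies in a fixed union of at most $K^l$ affine subspaces of dimension at most $l$. If $l\ge1$ is regular, then (\ref{eq:budget}) holds with $N=K^l$, $s=l$ and $R=l\bar\rho$, because $1+l/2\le2l$. Lemmas \ref{lem:retain} and \ref{lem:points} give a set $\mathcal{C}_l$ of at most $K/J$ points that reduces the conditional energy of $\br_l$ by at least
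\begin{equation}
\Big(1-\frac5\kappa\Big)\big[G_{\bSig}(l\bar\rho+\rho)-G_{\bSig}(l\bar\rho)\big]\ge\Big(1-\frac5\kappa\Big)\frac\rho{\bar\rho}\,\delta_l .
\label{eq:onelevel}
\end{equation}
The inequality follows from concavity. For $l=0$, the last statement of Lemma \ref{lem:retain} gives the same conclusion with $\by-\bmu$ in place of $\br_l$.

\emph{Irregular levels.} If $l$ is not regular, then $\frac12\ln^+x\le\ln(1+\sqrt x)$ and the concavity of the logarithm give
\[
\ln(1+\kappa)<\frac{H_l(l\bar\rho)}{l}\le\ln\Big(1+\frac1l\sum_{i\le l}\sqrt{\frac{\lambda_i}{\theta(l\bar\rho)}}\Big).
\]
Consequently,
\[
\delta_l\le2\bar\rho\,\theta(l\bar\rho)\le\frac3\kappa\Big(\frac1l\sum_{i\le l}\sqrt{\lambda_i}\Big)^2 .
\]
Hardy's inequality \cite[Theorem 326]{hardy} states that $\sum_{l\le L}(l^{-1}\sum_{i\le l}c_i)^2\le4\sum_{i\le L}c_i^2$ for $c_i\ge0$. With (\ref{eq:top}), it yields
\[
\sum_{\substack{l<L\\ l\text{ not regular}}}\delta_l\le\frac{12}\kappa\sum_{i\le L}\lambda_i\le\frac{13}\kappa\,G_{\bSig}(L\bar\rho).
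\]
Since $\sum_{l<L}\delta_l=G_{\bSig}(L\bar\rho)$, we conclude that
\begin{equation}
\sum_{\substack{l<L\\ l\text{ regular}}}\delta_l\ge\Big(1-\frac{13}\kappa\Big)G_{\bSig}(L\bar\rho).
\label{eq:regular}
\end{equation}

\emph{Pooling the components.} Restore the index $u$, and set $\mathcal{C}_{u,l}=\{\mathbf{0}\}$ if $\bSig_u=0$ or $l$ is not regular for $u$. As a candidate for level $l+1$, take $\bigcup_u\mathcal{C}_{u,l}$ if $l\ge1$, and $\bigcup_u(\bmu_u+\mathcal{C}_{u,0})$ if $l=0$. This set has at most $K$ points, and on each component it does at least as well as that component's own set. A greedy MVQ level is at least as good as the candidate. So is a greedy MLD level, because the candidate lies on $K$ lines through the origin.

Hence $\sigma^2-\Err_1$ for $l=0$, and $\Err_l-\Err_{l+1}$ for $l\ge1$, are at least the $p_u$-weighted sum of (\ref{eq:onelevel}) over the components for which $l$ is regular. Summing over $l<L$ and using (\ref{eq:regular}),
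\begin{equation}
\sigma^2-\Err_L\ge\Big(1-\frac5\kappa\Big)\Big(1-\frac{13}\kappa\Big)\frac\rho{\bar\rho}\,\bar G(L\bar\rho).
\label{eq:lower}
\end{equation}

\emph{Comparison with the optimum.} Apply Lemma \ref{lem:converse} to each component, with $N=(eK)^L$, $s=L$ and $R=L\bar\rho$. This gives
\begin{equation}
\sigma^2-\Err_L\le\sigma^2-\OPT\le\frac{\bar G(L\bar\rho)}{1-1/\kappa}.
\label{eq:upper}
\end{equation}
Since $\rho/\bar\rho\ge1-(\ln J+6\ln(1+\kappa))/\kappa$, we have
\[
\Big(1-\frac1\kappa\Big)\Big(1-\frac5\kappa\Big)\Big(1-\frac{13}\kappa\Big)\frac\rho{\bar\rho}\ge1-\varepsilon .
\]
So (\ref{eq:lower}) and (\ref{eq:upper}) imply $\sigma^2-\Err_L\ge(1-\varepsilon)(\sigma^2-\OPT)$, which proves (\ref{eq:main2}).

Finally, $\bar G(L\kappa)\le\bar G(L\bar\rho)\le(\bar\rho/\kappa)\bar G(L\kappa)$ and $\bar\rho/(\kappa-1)\le1+\varepsilon$. By (\ref{eq:lower}) and (\ref{eq:upper}), $\sigma^2-\Err_L$ differs from $\bar G(L\kappa)$ by at most $\varepsilon\bar G(L\kappa)\le\varepsilon\sigma^2$. This is (\ref{eq:curve}).
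\end{proof}

For MLD, the comparison with (\ref{eq:joint}) extends to scale mixtures $\by=\zeta\bx$. Here $\bx$ is a Gaussian mixture with label $U$, and $\zeta$ is any square-integrable scalar that is independent of $\bx$ given $U$. Both the MLD error and the error in (\ref{eq:joint}) are homogeneous of degree two in the data. So $\zeta$ only replaces $p_u$ by $p_u\E[\zeta^2\mid U=u]$, and Theorem \ref{thm:main} applies after these weights are normalized.

Some restriction on $J$ is necessary. If $\by$ is uniform on $J=K^2$ orthonormal vectors, then $\OPT(K,2)=\sigma^2=0$. Two levels span at most $2K$ dimensions, so $\Err_2\ge1-2/K$.

\subsection{Generalization Analysis}
\label{sec:gen}
Suppose now that an MLD is learned greedily from the empirical distribution of $T$ independent samples. Let $\Err_L$ be its expected error on a new sample.

\begin{theorem}
\label{thm:sample}
Let $K\ge2$ and $\E\|\by\|^4<\infty$. There is a function $\omega\ge0$ of the training set with
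\begin{equation}
\E\omega\le CL\sqrt{\frac{MK\ln K}{T}\,\E\|\by\|^4},
\label{eq:omega}
\end{equation}
where $C$ is an absolute constant, such that the training error is within $\omega$ of $\Err_L$ and
\[
\Err_L\le D_{\bSig}(L\rho_K)+2L\omega,\qquad\bSig=\E[\by\by^\top].
\]
Under the assumptions of Theorem \ref{thm:main}, we also have
\[
\OPT\le\Err_L\le\OPT+\varepsilon(\sigma^2-\OPT)+2L\omega .
\]
\end{theorem}

\begin{proof}
Let $\omega$ be the supremum of the absolute difference between training error and expected error, over all dictionaries with at most $L$ levels of $K$ atoms. We pad shorter dictionaries with zero atoms, so that each has $MKL$ real parameters.

The statement $\|\br_L\|^2>t$ is a Boolean formula in polynomial inequalities of degree at most $4L+2$ in the atoms, $\by$ and $t$. There are at most $K^2$ comparisons for each sequence of fewer than $L$ assignments, and one final test for each complete sequence. This makes at most $(L+1)K^{L+1}$ inequalities. A class of sets with $k$ real parameters, defined by a formula in $n$ polynomial inequalities of degree at most $b$, has VC dimension at most $2k\log_2(8ebn)$ \cite{goldberg}. The error functions therefore have VC-subgraph dimension $v=O(MKL^2\ln K)$. For such a class with envelope $f$, the expected uniform deviation is $O(\sqrt{v\,\E f^2/T})$ \cite[Theorems 2.6.7 and 2.14.1]{vdv}. Taking $f=\|\by\|^2$ gives (\ref{eq:omega}).

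Fix the training set. Given the earlier levels, each learned level has expected error within $2\omega$ of the best possible. Hence the left side of (\ref{eq:rec}) is at most $\tr\bSig-\Err_L+2L\omega$, which proves the first bound. The candidates in the proof of Theorem \ref{thm:main} exist for any choice of the earlier levels. So (\ref{eq:lower}) holds with a loss of $2\omega$ per level, which proves the second.
\end{proof}

This gives a form of stability that does not need unique minimizers. For a Gaussian mixture, dictionaries learned from two disjoint training sets may have unrelated atoms. Their test errors still agree up to $\varepsilon\sigma^2$ and a term of order $T^{-1/2}$.

\section{Conclusions}
We proved that level-by-level learning, followed by level-by-level coding, captures nearly as much energy as any dictionary or quantizer of the same size on every Gaussian mixture with $K^{o(1)}$ components. The error follows the average reverse water-filling curve of the components, although the procedure never estimates them. For arbitrary data, multilevel dictionaries meet the water-filling bound of the second moment matrix at every depth, with an explicit rate per level.

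The mixture theorem has three limitations. First, its constants make it informative only for very large $K$, although for fixed $J$ the order $\ln\ln K/\ln K$ is the same as that obtained for white Gaussian data with designed codes in \cite{sparc}. Second, it controls the captured energy, and not the ratio of the errors when both are very small. Third, it assumes that each clustering problem is solved at least as well as by the pooled candidate in the proof. Whether this can be done in polynomial time without knowing the mixture remains open.

\end{document}
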